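# SMOOTH HAZARD ESTIMATION UNDER SEQUENTIAL DESIGNS: WHEN A FAILURE IS ASYMPTOTICALLY WORTH ONE GAUSSIAN OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A log hazard $\eta$ is assumed to satisfy a roughness bound $J(\eta)\le B^2$ in a reproducing kernel Hilbert space with a bounded kernel. Survival studies with at most $n$ failures, in which entry, censoring and covariates may depend arbitrarily on the past, are compared with sequentially designed regressions of $n$ observations on $\eta$ with standard normal errors. Each kind of experiment can be simulated online from one of the other kind of size $n+o(n)$, with total variation error tending to zero uniformly in $\eta$ and in the design, if and only if the squared supremum norm is completely continuous with respect to $J$. Every continuous kernel on a compact domain qualifies. For smoother models, including tensor-product cubic splines, size $n$ suffices. The simulators do not know the design they serve. They do choose where their own data are collected, and survival studies are allowed to hold an item at a fixed point of the domain.

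*Key words and phrases:* Adaptive design, asymptotic equivalence, Bernoulli factory, censoring, counting process, reproducing kernel, tensor-product spline.

## 1. Introduction

In a survival study, items come under observation, carry covariates, and leave by failing or by being censored. Write $x=(t,u)$ for the age and covariate of an item and $e^{\eta(x)}$ for its hazard. For independent left-truncated and right-censored items, Gu (1996) estimated $\eta$ by penalized likelihood with a quadratic roughness penalty $J$. His tensor-product models include proportional hazards and the model of Zucker and Karr (1990). The convergence rates came from a linear approximation that behaves like a smoothing spline in the regression model

$$y_j=\eta(x_j)+\varepsilon_j,\qquad \varepsilon_j\ \text{independent } N(0,1), \tag{1.1}$$

with one design point for each failure.

The same correspondence guides the planning of clinical trials. Sample sizes are stated in numbers of failures (Schoenfeld (1983)), and the score process is monitored as a Brownian motion in information time (Sellke and Siegmund (1983)). These results concern particular statistics. It is natural to ask whether a failure is worth one observation of (1.1) for *every* inference about a smooth hazard, and under *every* rule for entry, allocation and censoring.

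For designs that do not depend on the responses, such questions belong to the theory of asymptotic equivalence. Brown and Low (1996), Reiß (2008), and Jirak, Meister and Rohde (2026) treated regression, and Grama and Nussbaum (1998) treated exponential families. Nussbaum (1996), Brown, Carter, Low and Zhang (2004), and Ray and Schmidt-Hieber (2018) treated densities and Poisson processes. Their transformations act on a complete sample, whereas a sequential design needs each answer before it makes its next request. Gaussian representations of sequential experiments were given by Le Cam (1986), Hirano and Porter (2023), and Adusumilli (2025), on neighborhoods of radius $n^{-1/2}$ of a fixed parameter. To our knowledge, no result covers fully sequential designs globally over a nonparametric class.

In this article the question is settled for the classes $\{J(\eta)\le B^2\}$ in spaces with a bounded reproducing kernel. Survival designs with $n$ failures and regression designs with $n$ observations simulate one another online, at the price of $o(n)$ extra data, exactly when $\|\cdot\|_\infty^2$ is completely continuous with respect to $J$ (Theorem 4.2). This is Gu's first assumption with his weighted mean square replaced by the squared supremum norm. No assumption is made on eigenfunctions or at-risk probabilities. The failures and the regression points also fall in nearly equal numbers in any given region (Theorem 4.1). Under a further smoothness condition, met by all of Gu's examples, no extra data are needed (Theorem 4.3). The comparison is between two classes of designs: a simulator chooses where to collect its data, and a survival design may hold an item at a fixed $x$.

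A single count cannot be turned into a Gaussian observation without loss. The construction therefore carries an auxiliary Gaussian process that takes part in each conversion and comes out with its law unchanged, independent of everything delivered. A simple update achieves this up to a third order error, and a rare resampling step removes the error exactly. Errors then do not accumulate, however the design adapts.

Some ingredients have precedents. Auxiliary experiments that are returned intact are known as catalysts; see Farooq, Fritz, Haapasalo and Tomamichel (2024) for finite experiments. Updating a Gaussian vector along one direction while preserving its law is a device of Liu, Sah and Sawhney (2022) in discrepancy theory. The exact sampling uses Bernoulli factories (Keane and O'Brien (1994), Nacu and Peres (2005), Huber (2016)).

Section 2 defines designs and simulators and states the assumptions, and Section 3 lists examples. The theory is in Section 4: §4.1 and §4.2 convert a single observation, §4.3 builds the simulators, §4.4 gives the characterization, and §4.5 removes the extra data. Section 5 returns to the examples, and Section 6 discusses the scope of the results.

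## 2. Formulation and Preliminaries

### 2.1. Sequential designs

Let $\mathcal X$ be a standard Borel space, typically $\mathcal T\times\mathcal U$. A *survival design* follows items $i=1,2,\ldots$ in calendar time $s\ge0$. The failure process of item $i$ has intensity

$$Y_i(s)\,e^{\eta(x_i(s))}. \tag{2.1}$$

The at-risk indicator $Y_i(s)\in\{0,1\}$ and the position $x_i(s)\in\mathcal X$ are measurable functions of $s$, of all failures before $s$, and of an external random element whose law does not involve $\eta$. It is required that $\sum_iY_i$ be locally integrable along every finite failure history. The design has size $n$ if all $Y_i$ vanish after the $n$th failure; it may also end earlier. Let $\mathcal S_n$ be the class of these designs.

A *regression design* of size $n$ takes at most $n$ observations from (1.1). Each $x_j$, and the decision to stop, depend on the earlier responses and on an external random element. Let $\mathcal G_n$ be the class of these designs. For both kinds, the data are understood to include the external element.

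### 2.2. Simulators

A *simulator* is a randomized sequential rule that serves a design. It sees only the current request, which is either the positions of the items at risk or the next point $x_j$, and it supplies the failures or the response. To do so it collects genuine data of its own at points of its choice. It knows the parameter set $\Theta$ and the sizes involved, but neither $\eta$ nor the rule of the design.

The error of a simulator is the total variation distance between the law of the delivered data and the law of genuine data, maximized over $\eta\in\Theta$ and over the designs served. Write $\Delta(\mathcal G_k\to\mathcal S_n)$ for the infimum of the error over simulators that serve $\mathcal S_n$ with at most $k$ regression observations. Define $\Delta(\mathcal S_k\to\mathcal G_n)$ and $\Delta(\mathcal G_k\to\mathcal G_n)$ likewise, the cost of survival data being the number of failures.

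A design together with its simulator is again a design, so $\Delta$ satisfies the triangle inequality. The Le Cam deficiency of the combined design with respect to the original one is at most the error of the simulator.

### 2.3. Smoothness assumptions

Let $\mathcal H\ne\{0\}$ be a separable Hilbert space of measurable functions on $\mathcal X$ with square norm

$$\|h\|^2=J(h)+\sum_{l=1}^p h(x_l^0)^2 .$$

Here $J$ is a square seminorm with a null space $J_\perp$ of finite dimension $p\ge0$, whose members are determined by their values at $x_1^0,\ldots,x_p^0$. Assume throughout that $\mathcal H$ has a reproducing kernel $R$ with $\sup_xR(x,x)<\infty$, and write $R_x=R(x,\cdot)$. The parameter set is

$$\Theta=\{\eta\in\mathcal H: J(\eta)\le B^2\},\qquad B>0.$$

The component of $\eta$ in $J_\perp$ is unrestricted. With $E$ ranging over subspaces of dimension at most $D$, put

$$w_D=\inf_E\,\sup_x\,\operatorname{dist}(R_x,E)=\inf_E\,\sup\{\|h\|_\infty: h\perp E,\ \|h\|\le1\}.$$

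Thus $w_0^2=\sup_xR(x,x)$, and $w_D$ decreases to a limit $w_\infty$.

**Assumption A.1.** $w_\infty=0$.

Equivalently, for each $\epsilon>0$, finitely many continuous linear constraints force $\|h\|_\infty^2\le\epsilon J(h)$. This is complete continuity of $\|\cdot\|^2_\infty$ with respect to $J$. Rates require a stronger condition.

**Assumption A.2.** $w_D^2=O(D^{1-r})$, where $r>1$.

These assumptions are used to find points $x_1^*,\ldots,x_d^*$, $d\ge1$, not necessarily distinct, such that

$$\|h\|_\infty^2\le\|h\|_\kappa^2\overset{\rm def}{=}\kappa^2J(h)+\sum_{j=1}^dh(x_j^*)^2,\qquad h\in\mathcal H. \tag{2.2}$$

The first part of the next lemma follows Vakili, Khezeli and Picheny (2021).

**Lemma 2.1.** *For any $x_1,\ldots,x_l$, $D\ge1$ and $\lambda>0$,*

$$\log\det\Big(I+\lambda^{-1}\sum_{j\le l}R_{x_j}\otimes R_{x_j}\Big)\le D\log(1+lw_0^2/\lambda)+lw_D^2/\lambda. \tag{2.3}$$

*If $0<\kappa\le1$ and $w_D^2\le\kappa^2/2$, then* (2.2) *holds for some points with $d\le C_1D\log(2D/\kappa)$, where $C_1$ depends only on $p$ and $w_0$.*

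**Proof.** Projecting on $E$ and $E^\perp$ splits the Gram matrix of the $R_{x_j}$ into nonnegative definite parts $K_1+K_2$. The first has rank at most $D$ and norm at most $lw_0^2$. The second has trace at most $l\sup_x\operatorname{dist}^2(R_x,E)$. By concavity,
$$\log\det\{I+(K_1+K_2)/\lambda\}\le\log\det(I+K_1/\lambda)+\operatorname{tr}K_2/\lambda,$$
which gives (2.3).

Let $A_l$ be the operator in (2.3) with $\lambda=\kappa^2$. As long as some $x$ has $\langle R_x,A_l^{-1}R_x\rangle>\kappa^2$, take it as $x_{l+1}$. Each such step at least doubles the determinant, so
$$l(\log2-1/2)\le D\log(1+lw_0^2/\kappa^2).$$
The process therefore stops with $l=O(D\log(2D/\kappa))$. At that point $h(x)^2\le\kappa^2\langle h,A_lh\rangle=\kappa^2\|h\|^2+\sum_jh(x_j)^2$ for all $x$. Adjoining the points $x_1^0,\ldots,x_p^0$ gives (2.2). ∎

## 3. Examples

**Example 1.** *Study protocols.* The sampling scheme of Gu (1996) is a survival design. The external element consists of the truncation times, censoring times and covariates, and $x_i(s)=(s,U_i)$. The definition also covers staggered entry, type II and progressive censoring, response-adaptive allocation, and stopping after interim analyses. Time-dependent covariates are allowed if their dynamics do not involve $\eta$.

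**Example 2.** *Continuous kernels.* If $\mathcal X$ is compact and $R$ is continuous, then $\{R_x\}$ is compact in $\mathcal H$, so A.1 holds.

**Example 3.** *Splines.* Let $\mathcal H$ be the tensor product of $q$ Sobolev spaces of order $\alpha>1/2$ on $[0,1]$. A bounded linear extension embeds it in the corresponding periodic space on a larger cube, where the Fourier coefficients carry weights $\prod_i(1+|k_i|)^{2\alpha}$. In increasing order these weights satisfy $\rho_\nu\ge c_r\nu^r$ for every $r<2\alpha$. If the first $D$ coefficients of the extension vanish, then $\|h\|_\infty^2=O(\sum_{\nu>D}\rho_\nu^{-1})\|h\|^2$. Hence A.2 holds for every $r\in(1,2\alpha)$. For the isotropic Sobolev space of order $\alpha>q/2$, the same argument gives $r=2\alpha/q$.

A.2 passes to closed subspaces, equivalent norms and finite direct sums. It therefore holds for every $r\in(1,4)$ in all the cubic spline models of Gu (1996).

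**Example 4.** *Infinitely many centers.* Let $\mathcal X=\{1,2,\ldots\}$ and $J(\eta)=\sum_u\eta(u)^2$. If center $u$ is sampled with probability proportional to $u^{-r}$, the eigenvalue assumptions of Gu (1996) hold. Yet $w_D=1$ for all $D$, so the present A.1 fails.

## 4. Asymptotic Theory

In §4.1–§4.3, $C$ and the constants implied by $O(\cdot)$ are absolute.

### 4.1. Exact sampling

Fix a point $x$, a known number $\hat\eta(x)$, and $0<\sigma\le1/4$. Write

$$\eta(x)=\hat\eta(x)+\sigma\theta .$$

After centering, a regression observation at $x$ is $N(\sigma\theta,1)$. Keeping one item at risk at $x$ for a time $\mu e^{-\hat\eta(x)}$, with replacement on failure, gives a Poisson count with mean $\mu e^{\sigma\theta}$. Every call of a subroutine below uses fresh data, so the expected costs of nested calls multiply, by Wald's identity.

Let $\mathbb D$ be the closed complex disc of radius 2 about the origin. If $F(\theta)=\sum_kF_k\theta^k$ is analytic on $\mathbb D$ and $|F|\le M$, Cauchy's estimates give

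$$\sum_k|F_k|\le2M,\qquad \sum_kk|F_k|\le2M. \tag{4.1}$$

A *sign* is a random variable with values $\pm1$. We use the following theorem of Huber (2016). Given $c>1$ and $\epsilon\in(0,1)$, there is a randomized algorithm that turns independent coins of unknown probability $\pi\le(1-\epsilon)/c$ into one coin of probability exactly $c\pi$, using at most $9.5c/\epsilon$ coins on average.

**Lemma 4.1.** *There is an absolute constant $\theta_0\in(0,1]$ such that, for $|\theta|\le\theta_0$, a sign with mean exactly $\theta$ can be generated from either kind of data at $x$, at expected cost at most $C\sigma^{-2}$.*

**Proof.** From $\lceil\sigma^{-2}\rceil$ regression observations and added noise, form $G\sim N(\theta,1)$. With survival data, take a Poisson count $N$ with mean $\sigma^{-2}e^{\sigma\theta}$ and put $G=\sigma N-\sigma^{-2}\sin\sigma$. Draw a sign with conditional mean $\sin G$. Its mean $f(\theta)$ is, in the two cases,

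$$e^{-1/2}\sin\theta,\qquad \exp\{\sigma^{-2}e^{\sigma\theta}(\cos\sigma-1)\}\,\sin\{\sigma^{-2}(e^{\sigma\theta}-1)\sin\sigma\}.$$

Both functions are entire, with $f(0)=0$, $f'(0)\ge1/2$, and $|f|\le C$ on $\mathbb D$. So there is an absolute $r_1\le1/2$ with $|f'-f'(0)|\le1/4$ for $|\theta|\le r_1$. On that disc $f$ is injective, and its image contains the open disc of radius $r_1/4$. Fix an integer $L$ with $3^L>8/r_1$. Then $g(w)=f^{-1}(3^{-L}w)$ is analytic on $\mathbb D$, has real coefficients $g_k$, and is bounded by $1/2$. Choose $\theta_0\le r_1$ so that $3^L|f(\theta)|\le1/2$ for $|\theta|\le\theta_0$.

A sign whose mean is at most $1/6$ in modulus can have its mean tripled. Indeed, for $|\pi-1/2|\le1/12$, the chain
$$\pi\mapsto3\pi/2\mapsto1-3\pi/2\mapsto2-3\pi\mapsto3\pi-1$$
consists of two complementations and two applications of Huber's theorem with $\epsilon=1/8$. Tripling $L$ times gives signs with mean $w=3^Lf(\theta)$.

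Finally, choose $k$ with probability $|g_k|$ and return $\operatorname{sgn}(g_k)$ times the product of $k$ such signs. With the remaining probability return a symmetric sign. By (4.1) this is well defined and uses at most one sign on average. The result has mean $g(w)=\theta$. ∎

The next lemma turns an approximate draw into an exact one, at a cost proportional to the approximation error.

**Lemma 4.2.** *For $|\theta|\le\theta_0$, let $f_\theta(v)=f_0(v)\exp F_v(\theta)$ be probability densities. Suppose that the law of an available draw, restricted to a set $\Omega$, has density $f_\theta(v)L_v(\theta)$. Assume that $F_v$ and $L_v$ are known, measurable in $v$, and analytic on $\mathbb D$, where they satisfy*
$$|F_v|\le M(v),\qquad |L_v-1|\le\rho(v),\qquad \rho(v)>0 .$$
*Then a draw from $f_\theta$ can be obtained with the help of independent signs of mean $\theta$, whose expected number is at most*

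$$C\int_\Omega\rho\,e^{3M}f_0+C\int_{\Omega^c}e^{3M}f_0 . \tag{4.2}$$

**Proof.** Put $b=2\rho/(1+2\rho)$ on $\Omega$ and $b=1$ elsewhere. Discard the draw $v$ with probability $b(v)$. The mass still to be supplied has density $f_\theta$ off $\Omega$, and on $\Omega$ it has density

$$f_\theta\{1-(1-b)L_v\}=f_\theta\,b\,\{1+(1-L_v)/(2\rho)\}.$$

In both cases this density is $f_0\,b\,e^{G_v(\theta)}$, with $G_v$ analytic on $\mathbb D$ and $|G_v|\le M+1$. Its integral $P$ is the probability of discarding.

Let $G_{v,k}$ be the Taylor coefficients of $G_v$, which are real, and put $\gamma_v=\sum_k|G_{v,k}|$. For each $k\ge0$, form a Poisson number, with mean $2|G_{v,k}|$, of products of $k$ fresh signs. Declare success if, for every $k$, all these products equal $\operatorname{sgn}G_{v,k}$. The probability of success is

$$\prod_k\exp(G_{v,k}\theta^k-|G_{v,k}|)=e^{G_v(\theta)-\gamma_v}.$$

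By (4.1), $\gamma_v\le2(M+1)$, and the test uses at most $4(M+1)$ signs on average.

After a discard, propose $v$ from the density proportional to $f_0be^{\gamma_v}$, and repeat until the test succeeds. The accepted value follows the normalized missing density, so the overall result has density $f_\theta$. Each trial succeeds with probability $P/\int f_0be^{\gamma_v}$, and trials are begun with probability $P$. The expected number of signs is therefore at most $\int4(M+1)f_0be^{\gamma_v}$, which is bounded by (4.2). ∎

### 4.2. Conversion of a single observation

**Lemma 4.3.** *Let $|\theta|\le\theta_0$, and let $z\sim N(\theta,1)$ be given.*

(i) *Put $\tau=\sigma^3$. From $z$ and regression data at $x$, one can generate independent $z'\sim N(\theta,1)$ and $\delta\sim{\rm Bernoulli}(\tau e^{\sigma\theta})$. The cost is $I+Q$, where $I$ is a fresh ${\rm Bernoulli}(\tau)$ variable, $Q\ge0$ and $EQ\le C\sigma\tau$.*

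(ii) *From $z$ and survival data at $x$, one can generate independent $z'\sim N(\theta,1)$ and $y\sim N(\sigma\theta,1)$. The cost is $I+Q$, where $I$ is a fresh Poisson count with mean $e^{\sigma\theta}$, $Q\ge0$ and $EQ\le C\sigma$.*

**Proof.** Let $\varphi$ be the standard normal density. Let $\xi$ be either $N(\sigma\theta,1)$ or a Poisson$(e^{\sigma\theta})$ count minus one, and call its law $P_\theta$. The density of $z+\sigma\xi$ at $v$ is $\varphi(v-\theta)\Lambda_v(\theta)$, where

$$\Lambda_v(\theta)=\int\exp\{\sigma\xi(v-\theta)-\sigma^2\xi^2/2\}\,dP_\theta(\xi).$$

Denote the two versions by $\Lambda^{\rm G}$ and $\Lambda^{\rm P}$. Both laws extend analytically to complex measures for $\theta\in\mathbb D$, with

$$\int dP_\theta=1,\quad\int\xi\,dP_\theta=\sigma\theta+O(\sigma^2),\quad\int\xi^2dP_\theta=1+O(\sigma),\quad\int e^{2|\xi|}d|P_\theta|\le C .$$

Let $|v|\le1/\sigma$ and put $e_v=\sigma^3(1+|v|)^3$. Since $\sigma|v-\theta|\le3/2$, Taylor's formula in $\sigma\xi$ shows that the integrand is
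$$1+\sigma\xi(v-\theta)+\tfrac12\sigma^2\xi^2\{(v-\theta)^2-1\}+O(e_ve^{2|\xi|}).$$
Hence both versions satisfy, uniformly on $\mathbb D$,

$$\Lambda_v(\theta)=1+\tfrac12\sigma^2(v^2-\theta^2-1)+O(e_v). \tag{4.3}$$

*Part* (ii). Draw $v=z+\sigma(I-1)$, and take $N((1+\sigma^2)\theta,1+\sigma^2)$ as the target $f_\theta$. Then $L_v=\Lambda_v^{\rm P}/\Lambda_v^{\rm G}$. The denominator

$$\Lambda_v^{\rm G}=(1+\sigma^2)^{-1/2}\exp\Big\{\frac{\sigma^2v^2}{2(1+\sigma^2)}-\frac{\sigma^2\theta^2}2\Big\}$$

is bounded away from zero in modulus on $\mathbb D$. By (4.3), Lemma 4.2 applies with $\Omega=\{|v|\le1/\sigma\}$, $\rho=Ce_v$ and $M=2|v|+4$. The bound (4.2) is $O(\sigma^3)$, so by Lemma 4.1 an exact draw $v$ has expected extra cost $O(\sigma)$. With an independent $\zeta\sim N(0,1+\sigma^2)$, put

$$z'=\frac{v-\sigma\zeta}{1+\sigma^2},\qquad y=\frac{\sigma v+\zeta}{1+\sigma^2}.$$

These are jointly normal and uncorrelated, with the required means and variances.

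*Part* (i). Let $\pi(z)=\tau e^{\sigma z-\sigma^2/2}$ for $|z|\le2/\sigma$, and $\pi(z)=0$ otherwise. Note that $\pi(z)+\tau<1$. Given $z$, draw

$$(v,\delta)=\begin{cases}(z+\sigma\xi,\ 0)&\text{with probability }\tau,\\ (z-\sigma,\ 1)&\text{with probability }\pi(z),\\ (z+\sigma\tau,\ 0)&\text{otherwise.}\end{cases}$$

The first branch is the event $I=1$, and it uses one observation $\xi\sim N(\sigma\theta,1)$. The target is
$$f_\theta(v,\delta)=\varphi(v-\theta)(\tau e^{\sigma\theta})^\delta(1-\tau e^{\sigma\theta})^{1-\delta}.$$

Let $|v|\le1/\sigma$. The density of the draw at $(v,1)$ is $\varphi(v+\sigma-\theta)\pi(v+\sigma)$, which equals $f_\theta(v,1)$ exactly. Its density at $(v,0)$, divided by $\varphi(v-\theta)$, is

$$\tau\Lambda_v^{\rm G}+e^{\sigma\tau(v-\theta)-\sigma^2\tau^2/2}\{1-\tau-\pi(v-\sigma\tau)\}
=1+\tau(\Lambda_v^{\rm G}-1)+\sigma\tau(v-\theta)-\pi(v)+O(\tau^2).$$

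Now $\pi(v)=\tau\{1+\sigma v+\sigma^2(v^2-1)/2+O(e_v)\}$ and $\tau\le e_v$. By (4.3), the last display equals

$$1-\tau(1+\sigma\theta+\sigma^2\theta^2/2)+O(\tau e_v)=1-\tau e^{\sigma\theta}+O(\tau e_v),$$

uniformly on $\mathbb D$. Lemma 4.2 thus applies with $\Omega=\{|v|\le1/\sigma\}$, $\rho=C\tau e_v$ and $M=2|v|+4$. The Gaussian tail integral in (4.2) is $O(\sigma^6)$, so the whole bound is $O(\tau\sigma^3)$. Lemma 4.1 gives $EQ\le C\sigma\tau$. The exact draw is the pair $(z',\delta)$. ∎

### 4.3. The simulators

Suppose that (2.2) holds, and put $l=\lceil d/\kappa^2\rceil$ and $m=dl$.

*The pilot.* At each $x_j^*$ collect $l$ regression observations or $l$ failures. Let $\tilde\eta_j$ be the sample mean in the first case. In the second case let $\tilde\eta_j=\log(l/T_j)$, where $T_j$ is the total time at risk, so that $e^{\eta(x_j^*)}T_j$ has the Gamma$(l)$ law. Either way, $E\{\tilde\eta_j-\eta(x_j^*)\}^2\le C/l$ for every $\eta$.

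By (2.2), $\|\cdot\|_\kappa$ is equivalent to $\|\cdot\|$. Hence
$$\kappa^2J(f)+\sum_j\{\tilde\eta_j-f(x_j^*)\}^2$$
has a unique minimizer $\hat\eta\in\mathcal H$, and its value at $\eta$ exceeds its minimum by $\|\eta-\hat\eta\|_\kappa^2$. It follows that

$$E\|\eta-\hat\eta\|_\kappa^2\le\kappa^2(B^2+C). \tag{4.4}$$

Let $\psi_1,\psi_2,\ldots$ be an orthonormal basis for $\|\cdot\|_\kappa$. By (2.2), $\sum_{\nu\ge1}\psi_\nu(x)^2\le1$. Choose $\psi_0(x)\ge0$ so that $\Psi(x)=(\psi_\nu(x))_{\nu\ge0}$ is a unit vector in $\ell^2$. Let $a$ be the coefficient sequence of $(\eta-\hat\eta)/\sigma$, with $a_0=0$. Then

$$\eta(x)=\hat\eta(x)+\sigma\theta(x),\qquad\theta(x)=\langle a,\Psi(x)\rangle,\qquad E|a|\le C(1+B)\kappa/\sigma, \tag{4.5}$$

where $|a|$ is the $\ell^2$ norm.

*The steps.* The simulator keeps a sequence $W$, which starts as independent standard normal variables. A *step at $x$* computes $z=\sum_\nu W_\nu\psi_\nu(x)$, taken as zero if the series diverges. It then applies the procedure of Lemma 4.3, and replaces $W$ by
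$$W+(z'-z)\Psi(x).$$

To serve a regression design, make a step of type (ii) at each requested $x$ and answer $\hat\eta(x)+y$.

To serve a survival design, use thinning (cf. Ogata (1981)). Generate candidate failures of item $i$ at the known rate $Y_i(s)e^{\hat\eta(x_i(s))}/\tau$. At each candidate make a step of type (i) at $x_i(s)$, and report a failure if $\delta=1$.

*Exactness of an ideal run.* Condition on the pilot, and suppose that $|a|\le\theta_0$, so that $|\theta(x)|\le\theta_0$ for all $x$. Call the run *ideal* if $W$ starts with mean $a$ instead of $0$. The two initial laws are within $|a|/2$ in total variation, and hence so are the two runs.

Let $\mathcal F_j$ be generated by the pilot, the external element, the random numbers that generate candidates, and the answers of the first $j$ steps. Whether step $j+1$ takes place, and its location $x$, are $\mathcal F_j$-measurable. We claim that in the ideal run, given $\mathcal F_j$, the state after $j$ steps is a standard Gaussian sequence shifted by $a$.

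Assume this for $j$, and condition on $\mathcal F_j$. Then $z\sim N(\theta(x),1)$ is independent of $W-z\Psi(x)$. The step uses only $z$, fresh data and fresh random numbers. By Lemma 4.3, the three objects $W-z\Psi(x)$, $z'$ and the answer are therefore independent, and $z'$ has the law of $z$. So the new state has the law of the old one and is independent of the answer. This proves the claim by induction.

Consequently, given all earlier answers, each regression answer is exactly $N(\eta(x),1)$. Likewise, each candidate is accepted with conditional probability exactly $\tau e^{\eta(x)-\hat\eta(x)}$. The reported failures then have the intensities (2.1), which determine their law (Jacod (1975)). The ideal run thus delivers data with exactly the genuine law.

*The cost.* Let $K$ be the number of steps in the ideal run, and let $I_j+Q_j$ be the cost of step $j$, made at $x_j$. For steps of type (i) put $O_j=\delta_j$. For steps of type (ii) put $O_j=1$ and $\tau=1$. In either case $\sum_{j\le K}O_j\le n$.

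Both $I_j$, given the entire past, and $O_j$, given $\mathcal F_{j-1}$, have mean between $\tau e^{-\sigma}$ and $\tau e^\sigma$ and variance at most $2\tau$. In particular $\tau EK\le2n$. Also $E(Q_j\mid\mathcal F_{j-1})\le C\sigma\tau$. For a measurable $A\subset\mathcal X$, apply Doob's inequality to the centered sums of $1_A(x_j)I_j$ and of $1_A(x_j)O_j$, each in its own filtration. This gives

$$E\max_{k\le K}\Big|\sum_{j\le k}1_A(x_j)(I_j+Q_j-O_j)\Big|\le C(\sigma n+n^{1/2}). \tag{4.6}$$

Let the simulator give up when its total cost reaches $n+m+\ell$. By (4.6) with $A=\mathcal X$, this has probability at most $C(\sigma n+n^{1/2})/\ell$ in the ideal run. Passing to the actual run adds at most $P(|a|>\theta_0)+E|a|/2$, which by (4.5) is at most $C(1+B)\kappa/\sigma$. Taking $\sigma=(\kappa\ell/n)^{1/2}/4$, and applying Markov's inequality to (4.6) also for a general $A$, we obtain the following bound.

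**Theorem 4.1.** *Suppose that* (2.2) *holds with $0<\kappa\le1$. Let $m=d\lceil d/\kappa^2\rceil$, let $1\le\ell\le n$ be integers, and put $k=n+m+\ell$. Then, with an absolute constant $C$,*

$$\max\{\Delta(\mathcal G_k\to\mathcal S_n),\ \Delta(\mathcal S_k\to\mathcal G_n)\}\le\epsilon\overset{\rm def}{=}C(1+B)\Big\{\Big(\frac{\kappa n}{\ell}\Big)^{1/2}+\frac{n^{1/2}}{\ell}\Big\}.$$

*After a pilot of size $m$, the simulators collect data only at currently requested points. For each design, each $\eta\in\Theta$ and each measurable $A$, with probability at least $1-\epsilon$, the numbers of failures in $A$ and of regression observations in $A$ differ by at most $m+\ell$ after every step.*

### 4.4. A necessary and sufficient condition

**Theorem 4.2.** *In the setting of* §2.3, *the following are equivalent.*

(a) *Assumption* A.1 *holds.*

(b) *There are $k_n$ with $k_n/n\to1$ and $\Delta(\mathcal G_{k_n}\to\mathcal S_n)\to0$.*

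(c) *There are $k_n$ with $k_n/n\to1$, $\Delta(\mathcal G_{k_n}\to\mathcal S_n)\to0$ and $\Delta(\mathcal S_{k_n}\to\mathcal G_n)\to0$.*

*Moreover, for any sequence $k_n$, convergence to zero of either error implies $\liminf k_n/n\ge1$. Convergence of the first implies $\liminf k_n/n\ge1+Bw_\infty/6$.*

**Proof.** Under (a), Lemma 2.1 provides (2.2) for every $\kappa$. Let $\kappa_n\to0$ so slowly that $m=o(n)$ and $\kappa_n\ge n^{-1/2}$, and take $\ell=\lceil n\kappa_n^{1/2}\rceil$. Theorem 4.1 gives (c), which contains (b). The last assertion shows that (b) implies (a), so only the lower bounds remain.

For a design of size $k$, the Kullback-Leibler divergence ${\rm KL}(P_0,P_\eta)$ between the laws of the data under $0$ and under $\eta$ is

$$\tfrac12E_0\sum_j\eta(x_j)^2\qquad\text{or}\qquad E_0\int\sum_iY_i(s)(e^\eta-1-\eta)(x_i(s))\,ds. \tag{4.7}$$

In the second case, $E_0\int\sum_iY_i$ is the expected number of failures and so is at most $k$. We use the facts that KL does not increase under randomization and is jointly lower semicontinuous under weak convergence. Fix $0<\gamma<1/2$.

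Choose $x_0$ with $R(x_0,x_0)\ge w_0^2/(1+\gamma)$, and put $\eta_n=n^{-1/2}R_{x_0}/R(x_0,x_0)$. Then $\|\eta_n\|_\infty^2\le(1+\gamma)/n$, and $\eta_n\in\Theta$ for large $n$. Consider the design that takes $n$ observations, or $n$ life times, at $x_0$. Its suitably standardized sum tends in law to $N(0,1)$ under $0$ and to $N(1,1)$ under $\eta_n$. If the error tends to zero, the simulated sum has the same limits, whose divergence is $1/2$. By (4.7), $1\le(1+\gamma)\liminf k_n/n$. Letting $\gamma\to0$ gives the first lower bound.

Now suppose that $w_\infty>0$. Choose a finite dimensional $E$ with $\sup_x\operatorname{dist}(R_x,E)\le(1+\gamma)w_\infty$. Recursively choose $x_j$ so that $R_{x_j}$ is at distance at least $(1-\gamma)w_\infty$ from the span of $E$ and the earlier $R_{x_i}$. Let $e_j$ be the normalized residual of $R_{x_j}$. The $e_j$ are orthonormal and orthogonal to $E$, so

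$$e_j(x_j)\ge(1-\gamma)w_\infty,\qquad\sum_je_j(x)^2\le(1+\gamma)^2w_\infty^2\quad\text{for all }x.$$

Put $b=Bw_\infty/2$ and $\eta_j=b\,e_j/e_j(x_j)\in\Theta$. Consider the study that holds one item at each of $x_1,\ldots,x_n$ until it fails. The $j$th life time is exponential, with rate 1 under $0$ and rate $e^b$ under $\eta_j$. The divergence between these two laws is $e^b-1-b$.

Summing (4.7) over $j\le n$ shows that any regression design of size $k_n$ has, for some $j$,

$${\rm KL}(P_0,P_{\eta_j})\le\frac{k_n}{n}\,\frac{b^2}2\Big(\frac{1+\gamma}{1-\gamma}\Big)^2 .$$

Apply lower semicontinuity to the simulated life time with this index, and let $\gamma\to0$. It follows that $\liminf k_n/n\ge2(e^b-1-b)/b^2\ge1+b/3$. ∎

The lower bounds do not use the online restriction. They apply also to simulators that know the design in advance.

### 4.5. Equal sizes

A small fraction of regression observations can be replaced by imputed ones without detection. This is the idea of sample amplification (Axelrod, Garg, Sharan and Valiant (2020)), and we need a sequential version. Constants may now depend on the space and on $B$.

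**Lemma 4.4.** *Under* A.2, *for $1\le k\le n/6$,*

$$\Delta(\mathcal G_{n-k}\to\mathcal G_n)=O\Big(\frac kn\{n^{1/(r+1)}\log n\}^{1/2}+\frac1k\Big).$$

**Proof.** We may assume $k\ge p$. Spend at most $k$ observations at $x_1^0,\ldots,x_p^0$, and subtract from $\eta$ the member of $J_\perp$ that interpolates the sample means. Except with probability $O(1/k)$, this reduces the problem to $\|\eta\|^2\le B^2+1$.

Let $\hat\eta_j$ minimize $\sum_{i\le j}\{y_i-f(x_i)\}^2+\lambda\|f\|^2$, where $\lambda=n^{1/(r+1)}$. Put
$$A_j=\lambda I+\sum_{i\le j}R_{x_i}\otimes R_{x_i},\qquad v_j=\langle R_{x_j},A_{j-1}^{-1}R_{x_j}\rangle,\qquad g_j=(\hat\eta_{j-1}-\eta)(x_j).$$
For genuine data, $\hat\eta_j=\hat\eta_{j-1}+(\varepsilon_j-g_j)A_j^{-1}R_{x_j}$. So $H_j=\langle\hat\eta_j-\eta,A_j(\hat\eta_j-\eta)\rangle$ obeys the least squares recursion (cf. Lai and Wei (1982))

$$H_j-H_{j-1}=\varepsilon_j^2-\frac{(\varepsilon_j-g_j)^2}{1+v_j}.$$

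The increment has conditional mean $(v_j-g_j^2)/(1+v_j)$. Also $H_j\ge0$, $H_0=\lambda\|\eta\|^2$ and $v_j\le w_0^2$. Therefore

$$E\sum_jg_j^2\le(1+w_0^2)\Big\{\lambda\|\eta\|^2+E\sum_j\log(1+v_j)\Big\}=O(n^{1/(r+1)}\log n). \tag{4.8}$$

The last step holds because the sum of logarithms is the left side of (2.3), where we take $D=\lceil\lambda\rceil$.

Let $\pi=3k/n$. Independently at each request, the simulator answers with a genuine observation with probability $1-\pi$, and otherwise with a normal variable of variance one and mean $\hat\eta_{j-1}(x_j)$. Here $\hat\eta_{j-1}$ is computed from the earlier answers, and its value is truncated at $\pm w_0(B^2+1)^{1/2}$. The truncated prediction error $\bar g_j$ is bounded, and $|\bar g_j|\le|g_j|$.

Bounding KL by the chi-square divergence, the divergence from the genuine conditional law to the simulated one is at most
$$\pi^2(e^{\bar g_j^2}-1)/(1-\pi)=O(\pi^2g_j^2).$$
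The chain rule, with expectations under the genuine law, then combines with (4.8) and Pinsker's inequality to give the first term of the bound. By Chebyshev's inequality, at least $2k$ of the $n$ coin tosses call for imputation, except with probability $O(1/k)$. In that case at most $n-k$ observations are used. ∎

**Theorem 4.3.** *Under* A.2, *statement* (c) *of Theorem* 4.2 *holds with $k_n=n+\lfloor n^\beta\rfloor$ whenever $(2r+2)/(3r+1)<\beta<1$. If $r>(3+\sqrt{33})/4\approx2.19$, then*

$$\Delta(\mathcal G_n\to\mathcal S_n)\to0\qquad\text{and}\qquad\Delta(\mathcal S_n\to\mathcal G_n)\to0 .$$

**Proof.** Put $\beta_0=(2r+2)/(3r+1)$ and $\kappa=n^{\beta_0-1}$. Lemma 2.1 gives $d=O(\kappa^{-2/(r-1)}\log n)$, and hence $m=O(n^{\beta_0}\log^2n)$. Since $\beta_0>1/2$, Theorem 4.1 with $\ell=\lfloor n^\beta/2\rfloor$ proves the first assertion.

For the second, the condition on $r$ is equivalent to $2(1-\beta_0)>1/(r+1)$. Choose $\beta>\beta_0$ satisfying the same inequality, and let $k=\lfloor n^\beta\rfloor$. By the triangle inequality,

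$$\Delta(\mathcal G_n\to\mathcal S_n)\le\Delta(\mathcal G_n\to\mathcal G_{n+k})+\Delta(\mathcal G_{n+k}\to\mathcal S_n),$$
$$\Delta(\mathcal S_n\to\mathcal G_n)\le\Delta(\mathcal S_n\to\mathcal G_{n-k})+\Delta(\mathcal G_{n-k}\to\mathcal G_n).$$

All four terms tend to zero, by the first assertion and Lemma 4.4. ∎

## 5. More on Examples

**Example 1** (continued). Consider any decision problem about $\eta$ with a loss in $[0,1]$, possibly depending on $n$. Under A.1, a risk function attained by a survival protocol with $n$ failures is attained, up to a uniform $o(1)$, by a regression design with $n+o(n)$ observations, and conversely. Tests of proportional hazards, confidence bands, and the choice of the best treatment for each covariate value are such problems. By Theorem 4.1, the regression design may be taken to distribute its points as the study distributes its failures. For independent items, the expected failure measure per item is the weight in the mean square error of Gu (1996).

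**Example 2** (continued). Theorem 4.2 applies to every continuous kernel on a compact domain, in any dimension and with no modulus of continuity.

The simulator that uses survival data holds an item at a fixed $(t,u)$, whereas real items age. This can be avoided when $\mathcal X=[0,1]\times\mathcal U$ is compact, $R$ is continuous, and $\|\eta\|$ has a known bound. The hazards are then equicontinuous. Replace the held item by a succession of items that enter at an age near $t$ and are censored shortly afterwards. Make the windows short enough that the intensity at calendar time $s$ changes by at most $\epsilon e^{-s}$. Coupling the two failure processes shows that the error grows by at most $\epsilon$. The simulating study then consists of ordinary left-truncated and right-censored items. Its failures are controlled as before, but the number of items is not.

**Example 3** (continued). All the cubic spline models of Gu (1996) satisfy Theorem 4.3, with any $\beta\in(10/13,1)$. These include the full tensor-product model, the proportional hazard model and the model of Zucker and Karr (1990). For them, $n$ failures and $n$ Gaussian observations give asymptotically the same risk functions for bounded losses, once all sequential designs are allowed on both sides.

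**Example 4** (continued). Here $w_\infty=1$. Reproducing every study with $n$ failures takes at least $\{1+B/6-o(1)\}n$ regression observations. Eigenvalue growth under one sampling distribution is thus not enough for a statement that holds over all designs.

## 6. Remarks

The state of the simulator has a simple interpretation. The function $\hat\eta+\sigma\sum_\nu W_\nu\psi_\nu$ starts as a pilot spline plus Gaussian noise. Since $\eta-\hat\eta$ is small in the norm attached to that noise, the function is nearly indistinguishable from $\eta$ plus the same noise. This is the only use of smoothness in §4.3, and its price is paid once, whatever the number of steps.

The theorems compare classes of designs. They do not transform a data set that has already been collected, because the resampling of §4.1 calls for fresh data at the requested point. For the same reason they do not contain the equivalence theorems for nonadaptive designs cited in Section 1.

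Assumption A.1 and the limiting ratio one are sharp by Theorem 4.2. The exponent and the threshold in Theorem 4.3 are not claimed to be sharp. Whether equal sizes suffice for every $r>1$ remains open.

## References

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica* **93**, 1003-1029.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *Proc. Mach. Learn. Res.* **119**, 442-451.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074-2097.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Trans. Inform. Theory* **70**, 3118-3144.

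Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111**, 167-214.

Gu, C. (1996). Penalized likelihood hazard estimation: A general procedure. *Statist. Sinica* **6**, 861-876.

Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25**, 577-591.

Jacod, J. (1975). Multivariate point processes: Predictable projection, Radon-Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* **31**, 235-253.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213-219.

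Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154-166.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. In *13th Innovations in Theoretical Computer Science Conference*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93-115.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399-2430.

Ogata, Y. (1981). On Lewis' simulation method for point processes. *IEEE Trans. Inform. Theory* **27**, 23-31.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Statist. Learn.* **1**, 101-170.

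Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.

Schoenfeld, D. A. (1983). Sample-size formula for the proportional-hazards regression model. *Biometrics* **39**, 499-503.

Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* **70**, 315-326.

Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *Proc. Mach. Learn. Res.* **130**, 82-90.

Zucker, D. M. and Karr, A. F. (1990). Nonparametric survival analysis with time-dependent covariate effects: A penalized partial likelihood approach. *Ann. Statist.* **18**, 329-353.
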